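# A Short Proof of the Quasipolynomial Time Approximation Scheme for Euclidean Capacitated Vehicle Routing

Claude

*Autonomous unpublished manuscript*

**Abstract** Capacitated vehicle routing asks for a shortest collection of depot-based tours that serve $n$ unit-demand customers, at most $k$ per tour. Das and Mathieu proved that in Euclidean space of constant dimension the problem has a quasipolynomial time approximation scheme, for every $k$ and any number of depots. We give a short, self-contained proof of their theorem. The idea is to halve each optimal tour recursively, so that its pieces carry only $O(\log k)$ different loads. No load is rounded and no customer is dropped. The algorithm is deterministic, treats one depot and many depots alike, and consists of shortest path computations. It does not improve the best known running time for a single depot.

**Keywords** Approximation algorithms · Vehicle routing · Geometric algorithms · Dynamic programming

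## 1 Introduction

Vehicle routing began with the 1959 paper of Dantzig and Ramser [7] on scheduling delivery trucks. It differs from the traveling salesman problem (TSP) in that a truck can serve only so many customers before it must return. In the known Euclidean approximation schemes, most of the work goes into respecting this limit. We show that, if quasipolynomial time is allowed, very little work is needed.

**Capacitated vehicle routing problem.** An instance of Euclidean CVRP has a set $C$ of $n$ customers and a nonempty set $D$ of depots, all located in the plane, and a positive integer $k$. A *tour* leaves a depot, serves at most $k$ customers, and returns to that depot. A *solution* is a collection of tours serving every customer. We write OPT for the least total length of a solution.

**Approximation algorithms.** Constant factor approximations are due to Haimovich and Rinnooy Kan [11] for one depot and to Li and Simchi-Levi [13] for several. With one depot in the plane, polynomial time approximation schemes are known for restricted ranges of $k$ [1, 4, 11].

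Das and Mathieu [8] gave the first quasipolynomial time approximation scheme (QPTAS) for all $k$. It runs in time $n^{\log^{O(1/\epsilon)}n}$ and allows any number of depots. For one depot, Jayaprakash and Salavatipour [12] reduced the exponent to a polynomial in $\log n$ and $1/\epsilon$. Sitters [15] then reached time $n^{f(\epsilon)\log\log n}$, again for one depot in the plane.

**Our results.** We reprove both main theorems of [8], in the following form.

**Theorem 1** (Main Theorem, Single Depot) *For every $0<\epsilon\le1$ and every capacity $k$, the Halving Scheme deterministically computes a solution of length at most $(1+\epsilon)\mathrm{OPT}$ for CVRP in the Euclidean plane with one depot. It runs in time $n^{O(\epsilon^{-4}\log^{10}n)}$.*

**Theorem 2** (Main Theorem, Multiple Depots) *The same algorithm has the same guarantee for an arbitrary finite set $D$ of depots in the plane. It runs in time $n^{O(\epsilon^{-4}\log^{10}n)}+O(n^2|D|)$.*

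The first term is within the bound $n^{\log^{O(1/\epsilon)}n}$ of [8]. The second pays for scanning the depots, and is absorbed if $n$ counts them too. Since the algorithm is deterministic, the theorems imply both the randomized and the derandomized statements of [8]. Section 7 covers every constant dimension.

**Where previous proofs are difficult.** Arora's dynamic program for TSP [2] describes the tour segments inside each box of a dissection. In CVRP a box may contain many segments, each with its own load, and there are too many ways to list those loads [3]. The earlier schemes that we know of all treat similar loads as equal and then repair the damage.

- Das and Mathieu [8] drop random intervals of customers and serve them with new tours. The analysis uses Arora's structure theorem, tour partitioning, a bound on TSP tours in a square, and the integrality gap of a spanning tree relaxation. Multiple depots need a further decomposition and a second approximation algorithm.
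- Jayaprakash and Salavatipour [12] group partial tours by load and exchange them between tours. They cover the leftover customers with a random sample of duplicated tours, and reach the Euclidean case through graphs of small treewidth.
- Sitters [15] reduces to instances with a bounded ratio of depot distances, and then to an uncapacitated path problem, which he solves by an Arora-type dynamic program. He reassembles the paths by rounding a linear program and inserting the missing parts. His simpler $n^{f(\epsilon)\log n}$ time variant also uses this reduction.

The proof below needs none of these steps. Its only outside ingredient is Dijkstra's algorithm [9].

**Overview of our approach.** Instead of rounding the load of a segment, we keep the segment in several pieces, much as 13 is written $8+4+1$. Halve each optimal tour, halve the halves, and so on. The resulting *blocks* have only $O(\log k)$ different sizes, and their total length is $O(\log k)\,\mathrm{OPT}$.

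Now scan the customers in the order of a shifted quadtree, and join two halves as soon as both are complete. A half that has to wait first extends its two ends to a fine grid in the smallest box containing both halves. For a suitable shift these detours are cheap. Every such box contains the customer being scanned, so at any moment the waiting halves have only polylogarithmically many different descriptions. It suffices to remember how many there are of each.

**Related techniques.** The shifted dissection, portals, and the enumeration of shifts are Arora's [2]. Portals in the interior of a cluster appear in Talwar [16], and Lemma 4 is the standard calculation behind probabilistic tree embeddings [5]. Storing multiplicities of a few types comes from bin packing [10] and is central to [8]. Padding tours with dummy demand appears in [12]. Recursive halving of a path goes back to Savitch [14], and was used for routing by Chekuri and Pál [6]. What we have not found in earlier work is the use of such halves as the segments of a geometric dynamic program, which is what keeps the loads exact.

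## 2 Preliminaries

We write $|pq|$ for Euclidean distance and take logarithms to base 2. We may assume $n\ge2$ and $k\le n$. Arithmetic on coordinates, including square roots and floors, has unit cost; the remark in Section 6 removes this convention for rational inputs.

**Lemma 1** (Bounds on OPT) *Let $R=\max_{c\in C}\min_{o\in D}|co|$. Then $2R\le\mathrm{OPT}\le2nR$.*

*Proof* The tour serving a customer that attains the maximum has length at least $2R$. Serving each customer alone from a nearest depot costs at most $2nR$. ∎

If $R=0$, the solution in this proof is optimal. We therefore assume $R>0$.

## 3 The Algorithm

The algorithm is the same for any number of depots. Its terms are defined in the two subsections that follow.

> **Algorithm** Halving Scheme
>
> **Input:** Customers $C$, depots $D$, capacity $k$, accuracy $\epsilon$.
>
> 1. Scale the instance (Section 3.1).
> 2. For each shift $a\in\{0,\dots,2^h-1\}$, number the customers according to the dissection, and compute a cheapest structured schedule (Sections 3.2 and 4).
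> 3. Convert the cheapest schedule found into tours (Lemma 2).
>
> **Output:** These tours.

### 3.1 Preprocessing

**Scaling.** Multiply all coordinates by a power of 2 so that $n^2\le2R<2n^2$. By Lemma 1,

$$n^2\le \mathrm{OPT}<2n^3. \tag{1}$$

Let $h$ be the least positive integer with $2^h\ge4h^2n^3$, and put

$$g=\lceil 12h^2/\epsilon\rceil,\qquad W=2h^2g^4+1 .$$

Then $\lceil\log k\rceil+2\le h=O(\log n)$ and $W=O(\epsilon^{-4}\log^{10}n)$.

**Dissection.** For a shift $a$, the *boxes* are the squares

$$[a+u2^j,\;a+(u+1)2^j)\times[a+v2^j,\;a+(v+1)2^j),\qquad u,v\in\mathbb Z,\quad 0\le j<h .$$

Any two boxes are nested or disjoint, and every point lies in exactly $h$ boxes. Number the customers $c_1,\dots,c_n$ so that the customers in each box are consecutive. A depth-first traversal of the boxes that contain customers gives such a numbering.

### 3.2 Structured Schedules

**Definition 1** (Segment, configuration) A *segment* is a triple $(p,q,x)\in C\times C\times\{1,\dots,k\}$, with *ends* $p,q$ and *load* $x$. A *configuration* is a pair $(t,M)$, where $t\in\{0,\dots,n\}$ and $M$ is a multiset of segments.

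A segment stands for a path from $p$ to $q$ that makes $x$ stops. The counter $t$ records that $c_1,\dots,c_t$ have each received a stop.

**Definition 2** (Schedule) The following *moves* change a configuration $(t,M)$.

| Move | Effect | Cost |
|---|---|---|
| Visit | Add $(c,c,1)$ for some $c\in C$. If $c=c_{t+1}$, increase $t$ by one. | $0$ |
| Extend | Replace $(p,q,x)$ by $(p',q',x)$ for some $p',q'\in C$. | $\lvert p'p\rvert+\lvert qq'\rvert$ |
| Join | Replace $(p,q,x)$ and $(p',q',x')$ by $(p,q',x+x')$, provided $x+x'\le k$. | $\lvert qp'\rvert$ |
| Close | Remove $(p,q,x)$. | $\min_{o\in D}(\lvert op\rvert+\lvert qo\rvert)$ |

A *schedule* is a sequence of moves leading from $(0,\emptyset)$ to $(n,\emptyset)$. Its cost is the sum of the costs of its moves.

**Lemma 2** (Feasibility) *Any schedule can be converted, in time polynomial in $n$ and its number of moves, into a solution whose length is at most the cost of the schedule.*

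*Proof* For each copy of a segment $(p,q,x)$ in $M$, maintain a polygonal path from $p$ to $q$ with $x$ marked vertices. Visit creates a path with a single, marked vertex. Extend adds an unmarked vertex at each end. Join concatenates two paths. Close connects both ends of a path to the minimizing depot, which we tabulate in advance (Section 4). Each move adds length equal to its cost.

At the end, every path has become a closed walk through a depot with at most $k$ marks. Every customer has a mark, because $t$ has risen from $0$ to $n$. Keep one mark per customer, and shortcut all other vertices except the depot of each walk. ∎

**Definition 3** (Structured) A configuration $(t,M)$ is *structured* if $M$ has at most $n^2$ elements, of which at most $W$ are distinct. A schedule is *structured* if all its configurations are.

**Theorem 3** (Structure Theorem) *For some shift $a$ there is a structured schedule of cost at most $(1+\epsilon)\mathrm{OPT}$.*

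**Theorem 4** (Dynamic Program) *After $O(n^2|D|)$ preprocessing time, a cheapest structured schedule for any given shift can be computed in time $n^{O(W)}$.*

We prove Theorem 4 in Section 4 and Theorem 3 in Section 5.

## 4 The Dynamic Program

**The table specification.** The table has one entry for each structured configuration. The entry holds the least cost of reaching that configuration from $(0,\emptyset)$ through structured configurations. Beforehand we tabulate the cost of Close, and a minimizing depot, for every pair of ends. This takes time $O(n^2|D|)$.

**The recurrence.** The entries are the distances from $(0,\emptyset)$ in the directed graph whose vertices are the structured configurations and whose arcs are the moves. Costs are nonnegative, so Dijkstra's algorithm finds a shortest path to $(n,\emptyset)$. This path is a cheapest structured schedule.

**The runtime.** There are at most $n^3$ segments. A structured configuration is specified by $t$ and a list of $W$ segments, each with a multiplicity in $\{0,\dots,n^2\}$. So the graph has at most $(n+1)\bigl(n^3(n^2+1)\bigr)^W=n^{O(W)}$ vertices. Each has $n^{O(1)}$ outgoing arcs, and Theorem 4 follows. ∎

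## 5 Proof of the Structure Theorem (Theorem 3)

Fix an optimal solution. We may assume that every tour serves a customer, so there are at most $n$ tours. Repeat the last customer of each tour until the tour has exactly $k$ *stops*. This does not change its length.

### 5.1 Blocks

The sequence of all $k$ stops of a tour is a *block* of depth 0. A block of depth $i$ with $x\ge2$ stops splits into two blocks of depth $i+1$, formed by its first $\lceil x/2\rceil$ stops and its last $\lfloor x/2\rfloor$ stops. These two *halves* are *siblings*, and the block that was split is their *parent*.

Let $\mathcal B$ be the set of blocks with at least two stops, over all tours. Let $\ell(B)$ be the length of the path through the stops of $B$, in tour order.

**Lemma 3** *The number of stops in a block takes at most $2h$ different values. Moreover, $|\mathcal B|\le n^2$ and $\sum_{B\in\mathcal B}\ell(B)\le(h-2)\mathrm{OPT}$.*

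*Proof* By induction, a block of depth $i$ has $\lfloor k/2^i\rfloor$ or $\lceil k/2^i\rceil$ stops. Hence all depths are at most $\lceil\log k\rceil\le h-2$, which gives the first claim. Each tour contributes $k-1$ blocks to $\mathcal B$, which gives the second. Finally, the blocks in $\mathcal B$ have depths in $\{0,\dots,h-3\}$, and blocks of equal depth use disjoint parts of the tours. ∎

### 5.2 Choosing the Shift

For $B\in\mathcal B$, let $b(B)$ be the smallest box containing all stops of $B$, and let $s(B)$ be its side length. If no box contains them all, put $s(B)=2^h$.

**Lemma 4** *For some shift $a$, the box $b(B)$ exists for every $B\in\mathcal B$, and $\sum_{B\in\mathcal B}s(B)\le2h^2\,\mathrm{OPT}$.*

*Proof* Choose $a$ uniformly at random, and fix $B\in\mathcal B$ and $0\le j<h$. In each of the two coordinates, the stops of $B$ span an interval of length at most $\ell(B)$, which contains at most $\ell(B)+1$ integers. Each of these integers is congruent to $a$ modulo $2^j$ with probability $2^{-j}$. If none is, then $B$ lies in a box of side $2^j$. Thus

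$$\Pr[s(B)>2^j]\le 2(\ell(B)+1)/2^j .$$

Since $s(B)$ is a power of 2 between $1$ and $2^h$,

$$\mathbb E[s(B)]=1+\sum_{j=0}^{h-1}2^j\Pr[s(B)>2^j]\le 2h\,\ell(B)+2h+1 .$$

By Lemma 3 and (1), the expectation of $\sum_B s(B)$ is at most

$$2h(h-2)\mathrm{OPT}+(2h+1)n^2\le2h^2\,\mathrm{OPT}.$$

Take a shift for which the sum is at most its expectation. As $2h^2\,\mathrm{OPT}<4h^2n^3\le2^h$, no block has $s(B)=2^h$. ∎

### 5.3 The Schedule

Fix the shift given by Lemma 4. Cut each box into $g\times g$ equal cells. In every cell that contains a customer, choose one such customer as a *portal* of the box. Portals occur only in the analysis.

List the stops of all tours together, sorted by the numbers of their customers, with ties broken arbitrarily. Process them in this order as follows. Initially no block is waiting.

> **Procedure** Assemble (one stop)
>
> 1. Visit the customer of the stop. Let $B$ be the block consisting of this stop, represented by the new segment.
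> 2. While $B$ has a waiting sibling, Join the segments of the two in tour order. The sibling ceases to wait, and $B$ is replaced by its parent, represented by the joined segment.
> 3. If $B$ has depth 0, Close its segment. Otherwise let $A$ be the parent of $B$. Extend each end of the segment to the portal of its cell in $b(A)$, and declare $B$ *waiting*.

A block obtains its segment while the last of its stops in the list is being processed, and the load of that segment is the size of the block. Of two siblings, the one completed first waits for the other. So every tour is eventually closed. Also, once the Visit in line 1 has been made, $t$ is the number of the customer of the current stop. The procedure therefore ends at $(n,\emptyset)$.

Line 3 requires the two ends to lie in $b(A)$. We claim that when a block obtains its segment, both ends lie in every box containing the block. This is clear for a single stop. For $A\in\mathcal B$, the ends of the waiting half are portals of $b(A)$, and the ends of the other half lie in $b(A)$ by induction. Every box containing $A$ contains $b(A)$, so the claim follows.

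The procedure thus defines a schedule. The next two lemmas complete the proof of Theorem 3.

**Lemma 5** (Cost) *The schedule costs at most $(1+\epsilon)\mathrm{OPT}$.*

*Proof* Each $A\in\mathcal B$ causes exactly one Extend, for the half that waits. This move displaces two ends, each within a cell of diameter $\sqrt2\,s(A)/g$. By Lemma 4, the total cost $X$ of the Extend moves satisfies

$$X\le\frac{2\sqrt2}{g}\sum_{A\in\mathcal B}s(A)\le\frac{6h^2}{g}\,\mathrm{OPT}\le\frac\epsilon2\,\mathrm{OPT}.$$

Suppose the Extend moves were omitted. Then the Joins would pay once for each edge between consecutive stops, and each Close would pay at most the length of the two depot edges of its tour. The total would be at most OPT.

Each end is created by a Visit and is eventually consumed by exactly one Join or Close. By the triangle inequality, displacing it by $\delta$ in between raises the cost of that move by at most $\delta$. Hence the Joins and Closes cost at most $\mathrm{OPT}+X$, and the schedule costs at most $\mathrm{OPT}+2X$. ∎

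**Lemma 6** (Few distinct segments) *The schedule is structured.*

*Proof* There are at most $nk\le n^2$ Visits, so $|M|\le n^2$ throughout.

Consider any configuration reached while processing a stop at customer $c_t$. Apart from at most one segment, that of the current block, $M$ consists of the segments of waiting blocks.

Take a waiting block, with parent $A$. Its own stops come no later in the list than the current stop. Some stop of its sibling comes no earlier than the current stop, since otherwise the two would already have been joined. So $b(A)$ contains customers $c_i$ and $c_j$ with $i\le t\le j$. The customers of a box are consecutive, and therefore $b(A)$ contains $c_t$.

Only $h$ boxes contain $c_t$. The ends of a waiting segment are two of the at most $g^2$ portals of one of these boxes, and by Lemma 3 its load takes one of at most $2h$ values. Thus $M$ has at most $h\cdot g^4\cdot2h+1=W$ distinct elements. ∎

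## 6 Proof of Main Theorems 1 and 2

By Theorems 3 and 4, step 2 of the Halving Scheme finds a schedule of cost at most $(1+\epsilon)\mathrm{OPT}$. By Lemma 2, step 3 turns it into a solution of no greater length.

There are $2^h=n^{O(1)}$ shifts, and the table of Close costs is shared by all of them. The total time is therefore

$$n^{O(W)}+O(n^2|D|)=n^{O(\epsilon^{-4}\log^{10}n)}+O(n^2|D|).$$

This proves Theorem 2, and Theorem 1 is the case $|D|=1$. To compare with [8], note that $\epsilon^{-4}\le2^{4/\epsilon}\le\log^{4/\epsilon}n$ for $n\ge4$. ∎

**Remark.** For rational coordinates, exact square roots are unnecessary. After scaling, replace each distance in a move cost by a multiple of $\epsilon/4$ that overestimates it by at most $\epsilon/2$. Lemma 2 still holds. The schedule of Section 5 has fewer than $3n^2$ moves, so by (1) its cost grows by at most $3\epsilon\,\mathrm{OPT}$. Running the algorithm with $\epsilon/4$ in place of $\epsilon$ restores the guarantee. Bit operations add a factor polynomial in the input length.

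## 7 Extension to Higher Dimensions

**Theorem 5** *For every constant $d\ge2$, Theorem 2 holds in $\mathbb R^d$ with running time $n^{O(\epsilon^{-2d}\log^{4d+2}n)}+O(n^2|D|)$.*

*Proof* Use cubes shifted by $(a,\dots,a)$, each cut into $g^d$ cells. Let $h$ be the least positive integer with $2^h\ge2dh^2n^3$, and put $g=\lceil4d^{3/2}h^2/\epsilon\rceil$ and $W=2h^2g^{2d}+1$.

In Lemma 4 there are now $d$ coordinates, so the sum is at most $dh^2\,\mathrm{OPT}<2^h$. In Lemma 5 a cell has diameter $\sqrt d\,s(A)/g$, so $X\le2d^{3/2}h^2\,\mathrm{OPT}/g\le\epsilon\,\mathrm{OPT}/2$. In Lemma 6 a box has at most $g^d$ portals, which gives the new value of $W$. Nothing else depends on the dimension. ∎

## 8 Conclusion

The theorem of Das and Mathieu follows from halving the optimal tours, shifting a grid, and counting configurations. The schedule used in the analysis never moves a customer from one optimal tour to another, so nothing has to be repaired.

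This has a further consequence for a single depot. Suppose that at most $f$ tours are allowed, where $n/k\le f\le n$. Add to each configuration a counter of Close moves, and require it to stay at most $f$. Lemma 1 remains valid, because with one depot every solution that visits each customer once has length at most $2nR$. The schedule of Section 5 closes exactly as many tours as the optimal solution from which it is built. We thus obtain a QPTAS that respects both the fleet size and the capacity, whereas the corresponding remark in [8] allows tours of capacity $(1+\epsilon)k$.

Our exponent is polylogarithmic, and for one depot in the plane the scheme of Sitters [15] is much faster. The argument does not settle whether Euclidean CVRP has a polynomial time approximation scheme for all $k$.
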